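# Shortest-Path Node Deployment with Optimal Throughput Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Placing relay nodes to maximize the throughput between a source and a destination is a non-convex problem. It is usually treated by local ascent on a spectral or learned surrogate, with no guarantee relative to the best deployment. This paper determines how well the problem can be solved in polynomial time. For $k$ relays, which may share locations, and an arbitrary pairwise rate function, a shortest-path method attains the globally optimal max-flow within a factor $O(\log k)$. It also meets any throughput target with $O(\sqrt{\log k})$ times the minimum number $k$ of relays. Under the Gap Exponential Time Hypothesis, both factors are optimal up to constants. The factor $\Theta(\log k)$ is also the threshold when throughput means the Shannon capacity of a Gaussian network with Rayleigh fading and cooperating co-located relays. Finally, for radios with a bounded range and a finite table of rates, we give a polynomial-time approximation scheme that respects the relay budget exactly.

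## 1 Introduction

The rate of a wireless link depends on where its endpoints are, so relays that can be positioned freely can route traffic around jammers and obstacles. Yang, Zou and He [1], following [2], [3], formulate the resulting design problem as follows. The rate between two nodes is a given function of their locations, and the relays are to be placed so that the maximum flow (max-flow) from the source to the destination is as large as possible.

The existing methods are local. In [2], [3] the relays follow the gradient of a Laplacian eigenvalue. In [1] they follow the gradient of a graph neural network (GNN) fitted to the max-flow, and the theory there concerns the accuracy of such gradients. However, even an exact gradient gives no bound on the distance from the global optimum. This leaves open how close to the best deployment an efficient method can come.

We answer this question up to constant factors. The starting point is that two groups of $w$ relays are joined by $w^2$ links, so a weak hop can be strengthened cheaply. We give each hop a length that counts the relays it needs, and place groups of relays along a shortest path. An optimal deployment can do better by using each relay in links of many different lengths at once. We show that this gains at most a logarithmic factor, and that capturing the gain is computationally hard.

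The main contributions are the following.

1. For arbitrary rates, the shortest-path method uses at most $k$ relays and attains an $\Omega(1/\log k)$ fraction of the optimal throughput (Theorem 5.1). In a fading Gaussian network the guarantee holds against all placements and all coding schemes. For a prescribed max-flow, the number of relays is within $O(\sqrt{\log k})$ of the minimum (Theorem 5.2).
2. Under the Gap Exponential Time Hypothesis (Gap-ETH), no polynomial-time method, learned or otherwise, improves the order of any of these guarantees (Theorems 6.2 and 6.3).
3. If each location has a bounded number of neighbors and the nonzero rates have a bounded ratio, then a $1-\varepsilon$ fraction of the optimal max-flow can be attained in polynomial time (Theorem 5.3).

Section 2 reviews earlier work and Section 3 states the problem. Section 4 proves the underlying inequalities. Section 5 gives the algorithms, Section 6 proves the lower bounds, and Section 7 discusses limitations.

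## 2 Related Works

### 2.1 Node Deployment for Wireless Networks

Optimal placements have been studied in special geometries. Examples are a single relay [4], two relays with directional antennas [5], and decode-and-forward relays on a line [6]. To our knowledge, no approximation threshold was known for many relays and general propagation, which is the formulation of [1].

### 2.2 Routing in Relay Networks

The closest structural result is due to Ezzeldin, Sengupta and Fragouli [7]. For a *fixed* Gaussian network with $k$ relays, they show that the best route retains a fraction $1/(\lfloor k/2\rfloor+1)$ of the approximate capacity, up to an additive term, and that this fraction is tight. Like them, we turn the absence of a good route into a small cut. Our result shows that the loss is only logarithmic, with no additive term, when relays can be moved and grouped. Hopping between cooperating clusters is itself a known architecture [8].

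### 2.3 Approximation of Network Design

Buying links to support a given flow is the capacitated network design problem [9], which is label-cover hard even for one source and one destination [10]. Here one buys nodes, and capacities are bilinear in the numbers bought.

Several of our tools are borrowed. Lemma 4.2 uses the covering argument behind the Hardy–Littlewood maximal inequality. Lemma 6.1 is a variant of the clique-versus-biclique constructions in [11], [12]. The approximation scheme uses the shifting idea of [13] and a token game in the style of [14], [15].

## 3 Problem Formulation and a Naïve Solution

### 3.1 Problem Formulation

Let $\Omega$ be a set of $N$ candidate *sites*. The source $s$ and the destination $t$ lie outside $\Omega$ and are called *terminals*. Every two distinct elements $u,v$ of $\Omega\cup\{s,t\}$ have a rational *rate* $c(u,v)=c(v,u)\ge0$. No other assumption is made on $c$.

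A *deployment* $m$ puts $m_u\in\{0,1,2,\dots\}$ relays at each site $u$. We write $|m|=\sum_{u\in\Omega}m_u$ and $m_s=m_t=1$. Throughout, $k\ge1$ and $H_k=\sum_{j=1}^k1/j$.

**Flow model.** As in [1], a node at $u$ and a node at $v$ are joined by a link of capacity $c(u,v)$. The throughput $C(m)$ is the max-flow from $s$ to $t$.

**Lemma 3.1.** *$C(m)$ is the max-flow of the graph on $\Omega\cup\{s,t\}$ with capacities $m_um_vc(u,v)$.*

*Proof.* Summing a flow over co-located relays gives a flow in this graph. Conversely, divide the flow from $u$ to $v$ equally among the $m_um_v$ links. Each relay at $u$ then carries a $1/m_u$ share of all flow entering and leaving $u$, so flow is conserved. ∎

In particular, the rate between two co-located relays plays no role.

**Gaussian model.** The flow model treats links as orthogonal, so we also consider a model with broadcast and interference. Each relay and each terminal has one full-duplex antenna with average power 1. The relays at one site act as a single multi-antenna node. Antenna $j$ receives
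$$Y_j=\sum_i\mathbf H_{ji}X_i+Z_j,$$
where the sum is over the antennas of the other nodes and $Z_j\sim\mathcal{CN}(0,1)$. For antennas at $u$ and $v$, the coefficient $\mathbf H_{ji}$ is $\mathcal{CN}(0,c(u,v))$. Noises and coefficients are independent, also over time, and all nodes learn the coefficients after each channel use. The throughput $C_G(m)$ is the Shannon capacity from $s$ to $t$, in nats.

**Problem 1.** Given $k$, maximize the throughput subject to $|m|\le k$. The optimum is denoted by $\mathrm{OPT}(k)$.

**Problem 2.** Given an attainable target $F$, minimize $|m|$ subject to $C(m)\ge F$.

The formulation in [1] has $n=k+2$ nodes in the plane and a rate function that is $L$-Lipschitz in each location. Let $\Omega$ be an $h$-net of a bounded deployable region. Moving the relays to $\Omega$ changes each link by at most $2Lh$, and hence each cut by at most $Lhn^2/2$. Thus polynomially many sites give any inverse-polynomial additive accuracy.

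Conversely, every finite instance arises from a Lipschitz rate function. Put the sites at distinct points of $2\mathbb Z^2$ in a square, and put the terminals at lattice points well outside it. Use the rate $\sum_{u\ne v}c(u,v)\psi_u(x)\psi_v(y)$, where $\psi_u(x)=\max\{0,1-\|x-u\|\}$. Moving a relay to the center of its bump never lowers a rate. So the lower bounds below also apply to the continuous problem.

### 3.2 Naïve Approach: A Single Route

The simplest method puts one relay at each site of a best route. It can lose a factor of order $k^2$. On a path $s,u,v,t$ with rates $k^2,1,k^2$ it obtains 1, whereas splitting the relays between $u$ and $v$ gives $\lfloor k^2/4\rfloor$.

Groups of relays along a route repair this example. They do not exploit the following one, in which links of all lengths contribute.

**Lemma 3.2.** *Put one relay at each of the sites $1,\dots,3q$, with $c(i,j)=(i-j)^{-2}$. Join $s$ to the sites $i\le q$ and $t$ to the sites $i>2q$, at rate 2. Then $C(m)\ge H_q$.*

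*Proof.* Fix $d\le q$. From each of the sites $q-d+1,\dots,q$, take steps of length $d$ until the index exceeds $2q$. These $d$ paths are vertex-disjoint. Send $d^{-2}$ along each, for a total of $1/d$. Different values of $d$ use different links between sites, and each terminal link carries at most $\sum_d d^{-2}<2$. ∎

## 4 Theoretic Basis

### 4.1 Cuts and Routes

To treat both models together, set
$$(\varphi(x),\kappa)=\begin{cases}(x,\ 1)&\text{in the flow model,}\\ (\ln(1+x),\ 1/16)&\text{in the Gaussian model.}\end{cases}$$
The function $\varphi$ is increasing and subadditive, and $\varphi(\lambda x)\le\lambda\varphi(x)$ for $\lambda\ge1$. For real $z\ge0$, define the *hop rate*
$$R_{uv}(z)=\begin{cases}z\,\varphi(z\,c(u,v))&\text{if $u$ and $v$ are sites,}\\ \varphi(z\,c(u,v))&\text{otherwise.}\end{cases}$$
It is nondecreasing in $z$.

**Lemma 4.1.** *The following hold in both models.*

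*(i) Take an $s$–$t$ cut of a deployment that splits no site. Form the matrix of the values $c$ across the cut, with one row or column for each relay and each terminal. Delete its rows and columns one at a time until no entry is left, and let $g_i$ be the sum of the entries deleted in step $i$. Then the throughput is at most $\sum_i\varphi(g_i)$.*

*(ii) Let $s=v_0,\dots,v_{l+1}=t$ be a path, and let $w_0,\dots,w_l$ be positive integers, with $w_0=1$ if $l=0$. If $m_{v_i}\ge\max\{w_{i-1},w_i\}$ for $1\le i\le l$, then the throughput is at least $\kappa\min_iR_{v_iv_{i+1}}(w_i)$.*

*Proof.* In the flow model, (i) is the cut bound and (ii) follows from Lemma 3.1. Consider the Gaussian model.

(i) Let $\mathbf H$ be the channel matrix across the cut. The cut-set bound [16] gives $C_G(m)\le\mathbb E\ln\det(I+\mathbf HQ\mathbf H^*)$ for some positive semidefinite $Q$ with diagonal entries at most 1. The law of $\mathbf H$ is invariant under sign changes of its columns. Averaging over these signs and using concavity, we may replace $Q$ by its diagonal, and then by $I$.

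For positive semidefinite $P,P'$,
$$\ln\det(I+P+P')\le\ln\det(I+P)+\ln\det(I+P').$$
Also $\det(I+\mathbf H\mathbf H^*)=\det(I+\mathbf H^*\mathbf H)$. Hence deleting a row or column $x$ lowers the log-determinant by at most $\ln(1+\|x\|^2)$. Jensen's inequality gives (i).

(ii) Multi-hop decode-and-forward [17], [18] achieves the rate
$$\min_{0\le i\le l} I(X_0,\dots,X_i;\,Y_{i+1}\mid X_{i+1},\dots,X_l)$$
for any admissible input law. Here $X_i$ and $Y_i$ are the input and output of node $v_i$, and outputs include the fading coefficients. Take independent unit Gaussian inputs. The $i$-th term is then at least the mutual information of $X_i$ and $Y_{i+1}$ given all other inputs. This equals $\mathbb E\ln\det(I+\mathbf H\mathbf H^*)$ for the matrix $\mathbf H$ of that hop, and passing to a submatrix does not increase it.

Write $w=w_i$ and $c=c(v_i,v_{i+1})$. Up to transposition there is an $a\times w$ submatrix, where $a=1$ for a terminal hop and $a=w$ otherwise. Normalize its entries to unit variance, and let $\xi$ be a uniformly chosen eigenvalue of its $a\times a$ Gram matrix. Then $\mathbb E\xi=w$ and $\mathbb E\xi^2=w(a+w)\le2w^2$. The Paley–Zygmund inequality gives $\Pr[\xi\ge w/2]\ge1/8$. The hop therefore supports
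$$a\,\mathbb E\ln(1+c\xi)\ge\frac a8\ln(1+cw/2)\ge\frac a{16}\ln(1+cw).\qquad∎$$

Part (i), together with Lemma 3.1 and $\ln(1+x)\le x$, implies
$$C_G(m)\le C(m).\tag{1}$$

The next lemma will locate a cut that has few relays near it at every scale.

**Lemma 4.2.** *Place at most $k$ points at positions in $\{1,\dots,k+2\}$, with repetitions allowed. There is an unoccupied $\tau\in\{1,\dots,k+1\}$ such that every integer interval $[y,y']$ containing $\tau$ holds at most $3(y'-y)+2$ points.*

*Proof.* Mark one point at each occupied position in $\{1,\dots,k+1\}$. If $e$ points remain unmarked, then at least $e+1$ of these positions are unoccupied.

Call an integer interval $I$ *heavy* if it holds more than $2|I|$ unmarked points. A minimal family of heavy intervals that covers their union covers each integer at most twice. The union therefore has at most $2e/2=e$ elements, and some unoccupied $\tau\in\{1,\dots,k+1\}$ lies outside it. An interval $I\ni\tau$ holds at most $2|I|$ unmarked points and at most $|I|-1$ marked ones. ∎

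### 4.2 The Length of Flow Paths

Consider linearly ordered vertices with weights $\mu_i>0$ and total weight $W$. Let $\mu[i,j]$ be the weight of the vertices between $i$ and $j$, both included. For a symmetric nonnegative matrix $A$, put
$$S(A)=\sum_{i<j}A_{ij}\frac{\mu_i\mu_j}{\mu[i,j]}.$$

**Lemma 4.3.** *Take an acyclic $s$–$t$ flow of value $F>0$, and order its nonterminal vertices topologically. Suppose that the flow $Fp_{ij}$ between any two of them is at most $A_{ij}\mu_i\mu_j/d_{ij}^2$. Then*
$$\sum_{i<j}p_{ij}d_{ij}\le\sqrt{2W\,S(A)/F}.$$

*Proof.* Decompose the flow into paths, so that $p_{ij}$ is the probability that a random path uses $ij$. The intervals $[i,j]$ along one path cover each vertex at most twice. Hence $\sum p_{ij}\,\mu[i,j]\le2W$. By hypothesis,
$$p_{ij}d_{ij}\le\sqrt{p_{ij}\,\mu[i,j]}\;\sqrt{\frac{A_{ij}\mu_i\mu_j}{F\,\mu[i,j]}}.$$
Sum over $i<j$ and apply the Cauchy–Schwarz inequality. ∎

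Suppose the weights are integers and $A_{ij}\le1$. Replace vertex $i$ by $\mu_i$ consecutive unit vertices. This shows that
$$S(A)\le\sum_{1\le x<y\le W}\frac1{y-x+1}\le W\ln W.\tag{2}$$

The key to the lower bound is that this logarithm disappears when there is no large biclique, however uneven the weights are. We use the Kővári–Sós–Turán theorem [19] in the following form. A bipartite graph with sides of sizes $b$ and $D$ and no $K_{r,r}$ has at most
$$2bD^{1-1/r}+rD\tag{3}$$
edges.

**Proposition 4.4.** *If $A$ is the adjacency matrix of a graph with no $K_{r,r}$ subgraph, then $S(A)\le33rW$ for all weights and all orders.*

*Proof.* Fix an integer $l\ge1$ and put $D=2^l$. The set
$$J_i=\{j:\mu[i,j]\le D^2\mu_i\}$$
is an interval containing $i$, and its weight is at most $2D^2\mu_i$. Define
$$T_l=\sum_i\sum_{j\in J_i}A_{ij}\min\{\mu_i,\mu_j\}.$$

For $z>0$, let $V_z=\{i:\mu_i>z\}$. Let $I_z$ count the ordered pairs $(i,j)\in V_z^2$ with $j\in J_i$, and let $E_z$ count those among them that are edges. Then
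$$\int_0^\infty|V_z|\,dz=W,\qquad\int_0^\infty I_z\,dz\le2D^2W,\qquad\int_0^\infty E_z\,dz=T_l.$$

Cut $V_z$ into blocks of $D$ consecutive elements, leaving fewer than $D$ at the end. Each set $J_i\cap V_z$ consists of whole blocks and at most $2D$ further elements. For a block $B$, let $b_B$ be the number of $i\in V_z$ with $B\subseteq J_i$. Then $D\sum_Bb_B\le I_z$.

Apply (3) between these $b_B$ vertices and $B$. The two sets may overlap, but the graph has no loops, so the sides of any biclique between them are disjoint. Summing over the blocks gives
$$E_z\le(2D+r)|V_z|+2D^{-1/r}I_z.$$
Integrating over $z$ gives
$$T_l\le(2D+r+4D^{2-1/r})W.$$

Now take an edge $ij$ with $\mu_i\ge\mu_j$, and choose $l\ge1$ with $4^{l-1}<\mu[i,j]/\mu_i\le4^l$. This edge contributes at most $4^{1-l}\mu_j$ to $S(A)$ and at least $\mu_j$ to $T_l$. Therefore
$$S(A)\le4W\sum_{l\ge1}\left(2\cdot2^{-l}+r4^{-l}+4\cdot2^{-l/r}\right)\le4W\left(2+\frac r3+\frac{4r}{\ln2}\right)\le33rW.\qquad∎$$

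## 5 Proposed Method

### 5.1 Shortest-Path Deployment

Fix a target $F>0$. For $\{u,v\}\ne\{s,t\}$, let $w(u,v)$ be the least positive integer $w$ with $R_{uv}(w)\ge F$, or $\infty$ if $c(u,v)=0$. Define the lengths
$$\ell(u,v)=\begin{cases}2w(u,v)-1&\text{between two sites,}\\ w(u,v)&\text{between a site and a terminal.}\end{cases}$$
Set $\ell(s,t)=1$ if $\varphi(c(s,t))\ge F$, and $\ell(s,t)=\infty$ otherwise. Let $D_F(v)$ be the distance from $s$ to $v$ under these lengths.

The *chain for $F$* takes a shortest $s$–$t$ path. At each site of the path it puts $\max\{w,w'\}$ relays, where $w$ and $w'$ belong to the two incident hops. Since $\max\{w,w'\}\le w+w'-1$, the chain has at most $D_F(t)-1$ relays. By Lemma 4.1(ii), its throughput is at least $\kappa F$.

For Problem 1, let $F^*$ be the largest $F$ with $D_F(t)\le k+1$, and output the chain for $F^*$. If no such $F>0$ exists, set $F^*=0$ and use no relays. The distance $D_F(t)$ is nondecreasing in $F$, and a positive $F^*$ is one of the numbers $R_{uv}(w)$ with $w\le k$. Binary search over these numbers needs $O(\log(Nk))$ shortest-path computations. The total time is polynomial in $k$ and the input length.

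**Theorem 5.1.** *In both models and for every rate function, the chain for $F^*$ has at most $k$ relays, its throughput is at least $\kappa F^*$, and*
$$\mathrm{OPT}(k)\le265\,H_k\,F^*.$$

*Proof.* Only the last inequality remains to be shown. Fix $F>F^*$ and any deployment with at most $k$ relays. Give each node at $v$ the *level*
$$x(v)=\min\{D_F(v),\,k+2\}.$$
Then $x(s)=0$, $x(t)=k+2$, and $|x(u)-x(v)|\le\ell(u,v)$. Apply Lemma 4.2 to the levels of the relays, and cut the network at the empty level $\tau$.

List the relays below $\tau$ as $u_1,u_2,\dots$ by decreasing level. List those above $\tau$ as $v_1,v_2,\dots$ by increasing level. Put $u_0=s$ and $v_0=t$. We claim that
$$R_{u_av_b}\!\left(\frac{a+b}{11}\right)<F\qquad\text{whenever }(a,b)\ne(0,0).\tag{4}$$

This is clear if $c(u_a,v_b)=0$. Otherwise, let $w=w(u_a,v_b)$ and $y=x(v_b)-x(u_a)$. Since $\tau$ lies strictly between the two levels, $2\le y\le2w-1$, and so $w\ge2$. The interval between the two levels holds at least $a+b$ relays. Lemma 4.2 gives
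$$a+b\le3y+2\le6w-1\le11(w-1).$$
Now (4) follows from the minimality of $w$. In addition, $\varphi(c(s,t))<F$ because $D_F(t)>1$.

We apply Lemma 4.1(i), deleting the row of $s$ first. Let $g=\max_{b\ge1}b\,c(s,v_b)/11$, with $g=0$ if there is no such $b$. By (4), $\varphi(g)<F$. The row sum is at most $c(s,t)+11H_kg$, so this row contributes at most $(1+11H_k)F$. Next delete the column of $t$, which contributes at most $11H_kF$ in the same way.

Then, for $j=k,k-1,\dots,1$, delete row $j$ and column $j$ if they exist. Each of these lines has at most $j$ remaining entries, all with $a+b\ge j$. If $c$ is its largest entry, then (4) gives $(j/11)\,\varphi(jc/11)<F$. The line therefore contributes at most
$$\varphi(jc)\le11\,\varphi(jc/11)<121F/j.$$

The throughput is thus at most $(1+22H_k+242H_k)F\le265H_kF$. Let $F$ decrease to $F^*$. ∎

The number $F^*$ therefore also gives a computable upper bound on what any other deployment method can achieve.

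### 5.2 Minimizing the Number of Relays

In the flow model, the direct link adds $c(s,t)$ to every throughput. For Problem 2 we subtract it from the target and set $c(s,t)=0$. We may assume that the remaining target $F$ is positive.

**Theorem 5.2.** *If some deployment of $k$ relays has max-flow at least $F$, then the chain for $F$ has at most $k\,(3+\sqrt{8\ln k})$ relays.*

*Proof.* Let $m$ be that deployment. Take an acyclic flow of value $F$ in the graph of Lemma 3.1, and draw a random path from its decomposition. Let $p_e$ be the probability that the path uses the link $e$.

The path has at most $k+1$ links. A terminal link has length at most $1+F/c(e)$, and any other link has length at most $1+2\sqrt{F/c(e)}$.

Since $Fp_{su}\le m_uc(s,u)$, and likewise at $t$, the sum of $p_eF/c(e)$ over the terminal links is at most $2k$. For the other links, apply Lemma 4.3 with $\mu=m$, $A_{ij}=1$ and $d=c^{-1/2}$, omitting unoccupied sites and links of rate zero. Together with (2), this gives
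$$\sum_ep_e\sqrt{F/c(e)}\le k\sqrt{2\ln k}.$$
The expected length of the path, and hence $D_F(t)$, is at most $3k+1+2k\sqrt{2\ln k}$. ∎

### 5.3 An Approximation Scheme for Bounded-Range Radios

Call an instance *$(\Delta,\Lambda)$-bounded* if each site and each terminal has at most $\Delta$ links of nonzero rate, and all nonzero rates lie in $[1,\Lambda]$ after scaling. Radios with a finite range and a finite table of rates, placed on a lattice of fixed pitch, satisfy this condition. The constants do not depend on the size of the area, the jammers or the obstacles.

**Theorem 5.3.** *Fix $\Delta,\Lambda\ge1$ and $\varepsilon\in(0,1)$. On $(\Delta,\Lambda)$-bounded instances of the flow model, a deployment with $|m|\le k$ and $C(m)\ge(1-\varepsilon)\mathrm{OPT}(k)$ can be computed deterministically, in time polynomial in $k$ and the input length.*

*Proof.* We may assume $c(s,t)=0$ and $F=\mathrm{OPT}(k)>0$. Let $m$ be optimal. Define the constants
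$$\delta=\frac\varepsilon{10},\quad B=\left\lceil\frac{9\Delta^2}{\delta^2}\right\rceil,\quad J=\left\lceil\frac\Delta\delta\right\rceil,\quad T=\frac{\Delta+1}\delta,\quad F_0=4\Lambda B^{2J}T^2,\quad K_0=\left\lceil\frac{F_0}\varepsilon\right\rceil.$$

*Step 1: few paths suffice.* We show that some deployment of at most $k$ relays supports $K\le K_0$ paths of a common flow value $g$, with $Kg\ge(1-\varepsilon)F$. All paths are in the graph of Lemma 3.1.

If $F\le F_0$, round each capacity down to a multiple of $\varepsilon$. Nonzero capacities are at least 1, so at most an $\varepsilon$ fraction is lost. Flow integrality then gives the claim with $g=\varepsilon$.

Suppose now that $F>F_0$. Take an acyclic maximum flow, with values $Fp_e$, and ignore the links with $p_e=0$. For a given $K$, call $e$ *small* if $Kp_e\le1/B$, *large* if $Kp_e\ge B$, and *critical* otherwise. A link is critical for at most one of the values $K=B^2,B^4,\dots,B^{2J}$. So one of these values satisfies
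$$\sum_{u\in\Omega}m_u\cdot\#\{\text{critical links at }u\}\le\Delta k/J\le\delta k.\tag{5}$$

Draw $K$ independent paths from the flow decomposition. Let $n_e$ of them use $e$, and put $X_e=n_e/(Kp_e)$, which has mean 1. Define
$$Z_e=\begin{cases}\sqrt{X_e}&\text{if $e$ joins two sites,}\\0&\text{if $e$ is a small terminal link,}\\X_e&\text{if $e$ is any other terminal link.}\end{cases}$$
We bound $\mathbb E(Z_e-1)_+$ in three cases.

- If $e$ is large, it is at most $\mathbb E|X_e-1|\le B^{-1/2}$.
- If $e$ is small, it is at most $\mathbb E\sqrt{X_e}\le\sqrt{\Pr[X_e>0]}\le B^{-1/2}$.
- If $e$ is critical, it is at most 1.

Let $Y_u=\max_{e\ni u}Z_e$, with $Y_u=0$ if no flow passes through $u$. Then $Y_u\le1+\sum_{e\ni u}(Z_e-1)_+$, and (5) gives
$$\mathbb E\sum_um_uY_u\le(1+2\delta)k.$$
By Markov's inequality, $\sum_um_uY_u\le(1+4\delta)k$ with probability at least $\delta$. The probability that some sampled path uses a small terminal link is at most $2\Delta/B<\delta$. Fix an outcome in which the first event holds and the second does not.

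Put $\theta=(1-\delta)/(1+4\delta)$, so that $\theta\ge1-5\delta\ge1/2$. Set $\mu_u=\theta m_uY_u$ at the sites, $\mu_s=\mu_t=1$, and $g=\theta^2F/K$. Then $\sum_{u\in\Omega}\mu_u\le(1-\delta)k$ and $Kg\ge(1-\varepsilon)F$. Every link $e=uv$ used by the sample satisfies
$$\mu_u\mu_v\,c(u,v)\ge\theta^2X_e\,m_um_v\,c(u,v)\ge\theta^2X_e\,Fp_e=n_e\,g.$$

It remains to round $\mu$. On a used link, $\mu_u\mu_v\ge F/(4K\Lambda)\ge T^2$, so one of its endpoints is a site of weight at least $T$. There are at most $k/T$ such sites. Hence the sample visits at most $(\Delta+1)k/T=\delta k$ sites. Round $\mu_u$ up at these sites and set it to zero at the others. The result has at most $k$ relays and supports the sampled paths.

*Step 2: finding the paths.* After cancelling cycles, the $K$ paths form an acyclic flow whose values are multiples of $g$. Increase $g$ until some link is saturated. Then $g=ab\,c(u,v)/j$ for some $u,v$ and positive integers $a,b\le k$ and $j\le K$. So there are polynomially many pairs $(K,g)$ to try.

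For each pair, consider a game with $K$ tokens. Their possible positions are $(s,1)$, $(t,1)$, and the pairs $(u,a)$ with $u\in\Omega$ and $1\le a\le k$. All tokens start at $(s,1)$ and must end at $(t,1)$. A move takes *all* the tokens from one occupied position $(u,a)$ with $u\ne t$. It distributes them among positions $(v,b)$ with $v\notin\{s,u\}$, sending at most $ab\,c(u,v)/g$ tokens to $(v,b)$. The move costs $a$ if $u$ is a site, and nothing if $u=s$.

Processing the acyclic flow of Step 1 in topological order gives a play of cost at most $k$.

Conversely, take any play. For each move out of a site position $(u,a)$, create a new group of $a$ relays at $u$. Assign a token arriving at a site position to the group created by the next move out of that position. All tokens that pass between two given groups, or between a group and a terminal, do so in a single move. The capacities between groups are therefore respected. Spreading the flow as in Lemma 3.1 gives a deployment of throughput at least $Kg$, whose size is the cost of the play.

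The game has at most $(Nk+2)^{K_0}$ states, so a cheapest play can be found by a shortest-path computation. Among the pairs $(K,g)$ that admit a play of cost at most $k$, choose one with the largest $Kg$. ∎

## 6 Comparison with All Efficient Methods

### 6.1 Setup

We assume the randomized Gap-ETH [11, Conjecture 2.5], stated here in terms of the number $M$ of clauses:

> There are constants $\delta_0>0$ and $\eta\in(0,1/2)$ such that no bounded-error algorithm running in time $O(2^{\delta_0M})$ distinguishes satisfiable 3-CNF formulas from *far* ones, in which every assignment satisfies fewer than $(1-2\eta)M$ clauses.

**Lemma 6.1.** *Fix $\beta\in(0,1)$, and put $r=\lceil4/(\beta\eta)\rceil$ and $q=\lfloor2^{\beta\eta M/2}/3\rfloor$. In randomized time $2^{O(\beta M)}$, one can turn a formula into a graph $\Gamma$ on at most $2^{7\beta M}$ vertices, divided into classes $V_1,\dots,V_{3q}$. With probability $1-o(1)$ the following hold.*

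*(i) If the formula is satisfiable, then $\Gamma$ has a clique with one vertex in every class.*

*(ii) If the formula is far, then no set with at most one vertex per class contains a $K_{r,r}$.*

*Proof.* Choose sets $P_1,\dots,P_{3q}$ of clauses, including each clause in each set independently with probability $\beta$. By the Chernoff bound, some set has more than $2\beta M$ clauses with probability at most $3q\,e^{-\beta M/3}=o(1)$. In that case we abort. The probability that some $r$ of the sets together miss more than $\eta M$ clauses is at most
$$(3q)^r\,2^M(1-\beta)^{r\eta M}\le2^{M-\beta\eta rM/2}\le2^{-M}.$$

Let $V_i$ consist of the assignments to the variables of $P_i$ that satisfy all of $P_i$. There are at most $2^{6\beta M}$ of them. Join two vertices of different classes when they agree on their common variables. The restrictions of a satisfying assignment give (i).

For (ii), suppose that a $K_{r,r}$ uses $2r$ distinct classes. A variable that is assigned on both sides receives the same value from every vertex of the biclique that assigns it. These values satisfy each clause that is covered by both sides. There are at least $(1-2\eta)M$ such clauses, which is a contradiction. ∎

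Both reductions below use vertices of $\Gamma$ as sites, padded with isolated sites to $N=\lceil2^{7\beta M}\rceil$. Rates that are not specified are zero. Suppose a deployment algorithm runs in time $O(N^a)$, where $a\ge3$. Building the instance, running the algorithm and computing the max-flow of its output take time $N^{O(a)}$. Choose $\beta=\Theta(1/a)$ so that this is $O(2^{\delta_0M})$. Then $r=O(a)$, and $\ln q\ge(\eta/15)\ln N$ for large $M$. Hence
$$\frac{\ln q}r=\Omega\!\left(\frac{\ln N}a\right),\tag{6}$$
where the constant depends only on $\delta_0$ and $\eta$.

### 6.2 The Flow Model

**Theorem 6.2.** *Assume Gap-ETH. There is $\gamma>0$ such that, for every $a\ge3$, no randomized $O(N^a)$-time algorithm solves the following task on all sufficiently large instances. Given $k\le N$ and $F\le\mathrm{OPT}(k)$, return $m$ such that*
$$|m|\le\lambda k\quad\text{and}\quad C(m)\ge F/\rho\qquad\text{for some }\lambda,\rho\ge1\text{ with }\lambda^2\rho\le\frac\gamma a\ln N.$$
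*In particular, Problem 1 has no polynomial-time $o(\log k)$-approximation, and Problem 2 has no polynomial-time $o(\sqrt{\log k})$-approximation.*

*Proof.* Give each edge of $\Gamma$ between $V_i$ and $V_j$ the rate $(i-j)^{-2}$. Join $s$ to the sites of the classes $i\le q$, and $t$ to those of the classes $i>2q$, at rate 2. Put $k=3q$ and $F=\lfloor\ln q\rfloor$. If the formula is satisfiable, then Lemmas 6.1(i) and 3.2 give $\mathrm{OPT}(k)\ge F$.

We claim that, if the formula is far, every deployment satisfies
$$C(m)\le66\,r\,|m|^2/q^2.\tag{7}$$

Assume $C(m)>0$. Let $\mu_i$ be the number of relays in $V_i$, and contract each occupied class to one vertex. This cannot lower the max-flow. The capacity between classes $i$ and $j$ becomes
$$A_{ij}\mu_i\mu_j/(i-j)^2,$$
where $A_{ij}$ is the fraction of pairs of relays from the two classes whose sites are adjacent in $\Gamma$.

Pick one uniformly random relay from each occupied class, independently. The matrix $A$ is the expected adjacency matrix of the graph that their sites induce. By Lemma 6.1(ii), this graph never contains a $K_{r,r}$. Since $S$ is linear, Proposition 4.4 gives $S(A)\le33r|m|$ for every order of the classes.

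Take an acyclic flow of value $C(m)$ in the contracted graph, and apply Lemma 4.3 with $d_{ij}=|i-j|$. Every flow path starts in a class $i\le q$ and ends in a class $j>2q$, so its $d$-length is at least $q$. Hence
$$q\le\sqrt{2|m|\cdot33r|m|/C(m)},$$
which is (7).

Now run the supposed algorithm, and accept if its output violates (7). Far formulas are rejected. For a satisfiable formula, the output has $C(m)\ge\lfloor\ln q\rfloor/\rho$, while the right side of (7) is at most $594r\lambda^2$. By (6), the formula is accepted if $\gamma$ is small enough. This contradicts Gap-ETH. ∎

### 6.3 The Gaussian Model

**Theorem 6.3.** *Assume Gap-ETH. There is $\gamma'>0$ such that, for every $a\ge3$, no randomized $O(N^a)$-time algorithm approximates Problem 1 in the Gaussian model within $(\gamma'/a)\ln N$ on all sufficiently large instances with $k\le N$.*

*Proof.* For $1\le i\le q$, call $V_i$ the *left level* $i$ and $V_{q+i}$ the *right level* $i$. Introduce *strong* links, of gain $2^{4q^2}$, in three places: between all sites of consecutive levels on the same side, between $s$ and left level $q$, and between $t$ and right level $q$. Give each edge of $\Gamma$ between left level $i$ and right level $j$ the gain $q^{-1}(i+j)^{-2}$. Put $k=2q$. All gains have $O(N)$ bits.

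*Satisfiable formulas.* Put one relay in each level, on the clique of Lemma 6.1(i). Let $\mathbf H$ be the channel matrix from left to right, and let $U=\|\mathbf H\|_{\mathrm F}^2$. Then
$$\frac{\ln q-2}q\le\mathbb EU=\frac1q\sum_{i,j\le q}\frac1{(i+j)^2}\le1,\qquad\mathbb EU^2\le2(\mathbb EU)^2.$$

Communicate in three phases of equal length. In the first, the message is passed to all left relays over the strong links, one link at a time. In the second, the left relays send a codeword with independent unit Gaussian entries. Each right relay has received power at most 2, so it can quantize its observation with unit Gaussian quantization noise at fewer than 2 nats per symbol. In the third phase, the quantization indices are forwarded to $t$, one link at a time.

A strong link has capacity at least $2q^2$, which suffices for the first and third phases at any message rate up to 1. By compress-and-forward [16], [17], the second phase supports every rate below
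$$\mathbb E\ln\det(I+\mathbf H\mathbf H^*/2)\ge\mathbb E\ln(1+U/2)\ge\frac{\mathbb EU}2-\frac{\mathbb EU^2}8\ge\frac{\mathbb EU}4.$$
Thus $\mathrm{OPT}(k)\ge(\ln q-2)/(12q)$.

*Far formulas.* We show that $C(m)\le19r/q$ whenever $|m|\le2q$. Let $z$ be the largest level that is empty on at least one side, or $z=0$ if there is none. By symmetry, assume that it is empty on the right. Mark one relay in each level above $z$, on each side. At most $2z$ relays are unmarked.

Consider the cut that separates $t$ and the right levels above $z$ from all other nodes. No strong link crosses it. We bound $q$ times its capacity by considering three kinds of pairs.

- *Two marked relays.* The marked relays span no $K_{r,r}$. Group the pairs by $\max\{i,j\}\in[D,2D)$ for $D=1,2,4,\dots$. By (3), they contribute at most $\sum_D\left(8(2D)^{-1/r}+2r/D\right)\le16r$.
- *One marked relay.* These pairs contribute at most $2z\sum_{i>z}i^{-2}\le2$.
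- *No marked relay.* At most $z^2$ such pairs cross the cut, and each has a relay at a level above $z$. They contribute at most 1.

The total is at most $19r$, as claimed.

Now run the supposed algorithm, and accept if its output has $|m|\le2q$ and $C(m)>19r/q$. Far formulas are rejected. By (1), satisfiable formulas are accepted whenever the approximation ratio is below $(\ln q-2)/(228r)$. In view of (6), this contradicts Gap-ETH for small enough $\gamma'$. ∎

## 7 Conclusion

For the general node deployment problem of [1], a shortest-path method is within $O(\log k)$ of the optimal throughput and within $O(\sqrt{\log k})$ of the optimal number of relays. Under Gap-ETH these orders are the best possible in polynomial time, and the throughput threshold is the same for the Shannon capacity under Rayleigh fading. With bounded degrees and a bounded ratio of rates, the optimal max-flow can be approached arbitrarily closely.

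The results have several limitations. The algorithms require pairwise rates and allow relays to share a location, as the general formulation in [1] does. The simulations in [1] add a proximity penalty that depends on third nodes. Since this penalty only lowers rates, the upper bound of Theorem 5.1 remains valid there, but the chain need not attain $F^*$. The constants are not optimized, and the exponent in Theorem 5.3 is large. The lower bounds concern worst-case rate functions, so they do not exclude better performance of learned methods on typical channels. It remains open whether pure power-law path loss with many jammers admits an approximation scheme.
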